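# Counting Normalizers: Worst-Case Top-p Calibration Takes Θ(log n) Softmaxes When Heads Share a Ranking

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Top-p sparse attention asks a small indexer to decide how many of $n$ tokens a query needs. The CaliTopP paper showed that a one-parameter, KL-trained indexer can rank correctly and still over-select by a factor $\Omega(n^{1/4})$, and it proposed a calibration loss as the remedy. We determine how far calibration can go under any loss. We fix a query, allow arbitrary layer inputs, take the teacher to be the average of the attention heads, and let the indexer mix $G$ softmaxes of arbitrary per-token scores. CaliTopP has $G=1$.

We construct teachers whose heads all share one ranking, yet for which any indexer with $G=o(\log n)$ that always retains mass $\beta$ must keep $(\beta-o(1))n$ tokens on a context where $n^{o(1)}$ suffice. For $G=1$ and a fixed threshold, two heads already force linear over-selection when $\beta>3/4$. Conversely, if the heads share a ranking and their logit range is polynomial in $n$, then $O(\varepsilon^{-2}\log n)$ of them calibrate every context to within $\varepsilon$ in mass, regardless of the head count and vocabulary size.

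## 1 INTRODUCTION

Long-context language models increasingly attend to only part of their history. DeepSeek Sparse Attention (DSA) trains an indexer to imitate the head-averaged attention distribution and keeps a fixed number of its highest-scoring tokens (DeepSeek-AI, 2025). Top-p selection replaces the fixed number by a target mass, so that easy queries cost less (Lin et al., 2025).

CaliTopP (Anonymous, 2026) combines the two and identifies an obstacle. Its Proposition 1 gives a one-parameter family of indexers whose KL optimum has the correct ranking and inflates the budget by $\Omega(n^{1/4})$. Another member of that family has nearly the right budget, so the failure there is caused by the objective. CaliTopP accordingly changes the objective and keeps the architecture. This leaves open whether a calibrated indexer exists in general once ranking is easy.

Our goal is to settle this question in the worst case. We face three obstacles. ❶ A lower bound must cover every score function, including those with positional encodings and unbounded precision. ❷ It must survive a retuned threshold and a constant tolerance in mass, and it must not rely on ranking errors. ❸ A matching upper bound must hold on all contexts at once, although their number grows exponentially with $n$.

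We show that the governing resource is the number $G$ of separately normalized softmaxes in the indexer. Call a teacher *aligned* if all its heads agree on the ranking of tokens. In the model of §2.2, our contributions are the following.

- We give an aligned two-head teacher for which every single-softmax indexer with a fixed threshold that always retains mass $\beta>3/4$ keeps $\beta n-O(1)$ tokens on a context where one suffices (Theorem 1). Keeping the top $\lceil\beta n\rceil$ tokens of every context gives the same guarantee, so this is optimal up to the additive constant.
- For aligned teachers with polynomial logit range and a fixed tolerance in mass, we prove that $\Theta(\log n)$ softmaxes are necessary and sufficient. With $o(\log n)$ of them, the worst-case inflation is $n^{1-o(1)}$. With $O(\log n)$, it disappears (Theorems 2 and 3).
- For aligned teachers, small tolerance $\varepsilon$ and sufficiently long contexts, we determine the best error probability on a worst-case input distribution, up to a constant prefactor and a factor $O(\log(1/\varepsilon))$ in the exponent. Sampling the teacher's heads achieves it (Theorem 4).

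## 2 RELATED WORK

### 2.1 Sparse Attention and Softmax Mixtures

Twilight (Lin et al., 2025) and Double-P (Ni et al., 2026) apply top-p selection to estimated attention weights. RTPurbo (Zhou et al., 2026) trains an indexer for each retrieval head. DSA and CaliTopP use one indexer distribution for the whole layer. The closest theoretical result we know is Proposition 1 of CaliTopP. We raise its inflation from $n^{1/4}$ to order $n$, and we replace one family and one loss by all score functions and all losses. That proposition also has vanishing KL, which we do not claim.

It is classical that one softmax fixes the odds between any two items and that mixtures escape this restriction (Luce, 1959; McFadden & Train, 2000). Chierichetti et al. (2021) sparsify general choice models by sampling, with a support size that grows with the number of items. Our upper bound also samples, but alignment makes it independent of the number of items.

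Communication arguments give attention lower bounds at finite precision (Sanford et al., 2023). Hsu (2026) and Rajaraman et al. (2026) give precision-free bounds on the heads needed to compute parity. Usami et al. (2026) count the key–value entries needed to fuse heads as the query varies. We fix the query, vary the context, and require only a coarse estimate of one integer, the budget.

### 2.2 Teachers and Indexers

Fix a query and a finite set $X$ of token states, called *symbols*. A context is any $x\in X^n$. Logarithms are natural. For a distribution $v$, let $N_p(v)$ be the least number of coordinates with total mass at least $p$.

Head $h\in[H]$ has exponentiated logits $w_h:X\to[1,e^B]$, and $B$ is the *logit range*. Any such functions can be realized by dot-product attention, by storing $\log w_h$ in the key. As in DSA, the teacher averages the heads:

$$a_i(x)=\frac1H\sum_{h=1}^H\frac{w_h(x_i)}{Z_h(x)},\qquad Z_h(x)=\sum_j w_h(x_j).\tag{1}$$

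It is **aligned** if $X$ has a total order in which every $w_h$ is nondecreasing. One scalar per symbol then solves top-k selection exactly, for every $k$, head and context.

A **$G$-softmax indexer** consists of arbitrary functions $f_g:X\times[n]\to(0,\infty)$, a probability vector $\pi$ on $[G]$, and a threshold $\theta\in(0,1)$. Its proxy distribution and budget are

$$q_i(x)=\sum_{g=1}^G\pi_g\frac{f_g(x_i,i)}{Y_g(x)},\qquad Y_g(x)=\sum_j f_g(x_j,j),\qquad K(x)=N_\theta(q(x)).\tag{2}$$

CaliTopP has $G=1$, because its ReLU heads are summed before normalization. Since the query is fixed, Eq. 2 includes any temperature or threshold predicted from the query state.

The indexer is **$\beta$-safe** if $K(x)\ge N_\beta(a(x))$ for all $x\in X^n$. This is necessary for always retaining teacher mass $\beta$, even if an oracle chooses which $K(x)$ tokens to keep. The constant budget $\lceil\beta n\rceil$, obtained from uniform scores and $\theta=\beta$, is always $\beta$-safe.

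## 3 WHY ONE SOFTMAX OVER-SELECTS UNDER ANY LOSS

**Two Heads Are Enough.** Take three symbols $0<1<2$. Let one head strongly prefer $1$ and $2$ to $0$, and let the other strongly prefer $2$ to the rest. When only two consecutive symbols occur, one head is uniform and many tokens are needed. A safe indexer must therefore give consecutive symbols comparable weights. It then gives $2$ and $0$ comparable weights, although both heads concentrate on a lone $2$ among zeros.

**Theorem 1 (One softmax).** *For every even $n$ there is an aligned teacher with two heads, three symbols and $B=2\log n$ such that the following holds. If $\beta\in(3/4,1)$, then every $\beta$-safe 1-softmax indexer with threshold $\theta$ satisfies*

$$K(y)\ \ge\ \lceil\beta n\rceil-1-\left\lceil\frac{\theta^2}{(1-\theta)^2}\right\rceil$$

*on some context $y$ in which one token has teacher mass at least $1-1/n$.*

**A Finite-Length Example.** CaliTopP's theoretical example has $n=32768$ and threshold $0.9$, and it inflates the budget about fourfold. At that length, with $\beta=\theta=0.9$, Theorem 1 forces **29,410 tokens where the teacher needs one**.

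## 4 LOGARITHMICALLY MANY SOFTMAXES

### 4.1 Lower Bound

Adding softmaxes removes the preceding obstruction, but each one improves the worst-case inflation by only a constant factor.

**Theorem 2 (Lower bound).** *For every $\eta\in(0,1)$ there is $C=C(\eta)\ge2$ such that, for all $G\ge1$ and $n\ge C^G$, some aligned teacher with at most $CG$ heads and $B\le\log(Cn)$ has the following property. For every $\beta\in(0,1)$, every $\beta$-safe $G$-softmax indexer, with any threshold, has a context $y$ with*

$$N_{1-\eta}(a(y))\le C^G\qquad\text{and}\qquad K(y)\ge(\beta-\eta)n.$$

*If the teacher need not be aligned, both occurrences of $C^G$ can be replaced by $CG$.*

On suitable random contexts, a normalizer known to constant relative precision carries only a constant number of bits, however its weights are chosen. Two contexts with close normalizers that differ in few positions receive close budgets. An aligned teacher can nevertheless test $\Omega(\log n)$ independent facts about a context, by giving each head its own scale of token multiplicity.

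### 4.2 Upper Bound

**Theorem 3 (Upper bound).** *There is an absolute constant $C$ such that the following holds. For every aligned teacher with logit range $B$, every $n\ge2$ and every $\varepsilon\in(0,1/2)$, there is a multiset of*

$$G\le C\varepsilon^{-2}\log\big(n(B+2)\big)$$

*of its heads whose average $q$ satisfies*

$$\Big|\sum_{i\le k}q_i(x)-\sum_{i\le k}a_i(x)\Big|\le\varepsilon\tag{3}$$

*for every decreasingly sorted context $x$ of length at most $n$ and every $k$. Consequently, for all contexts of length at most $n$ and all $p\in(\varepsilon,1-\varepsilon)$,*

$$N_{p-\varepsilon}(a(x))\le N_p(q(x))\le N_{p+\varepsilon}(a(x)).$$

*If ties are broken by the order on $X$, the selected tokens have teacher mass at least $p-\varepsilon$.*

A direct union bound over contexts would give $G=O(\varepsilon^{-2}n\log|X|)$. We instead approximate the vector of all sampled normalizers by successive refinement. The description lengths of the refinements have a geometric sum, so $O(\log(n(B+2)))$ bits suffice at any fixed accuracy.

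**Corollary 1.** *Fix $0<\beta<\beta'<1$ and $\delta\in(0,1)$, and let $1\le R\le n^{1-\delta}$. Let $G^*(n)$ be the least $G$ such that every aligned teacher with $B\le n$ has a $\beta$-safe $G$-softmax indexer with $K(x)\le R\,N_{\beta'}(a(x))$ for all $x\in X^n$. Then $G^*(n)=\Theta(\log n)$, with constants depending only on $\beta,\beta',\delta$.*

*Proof.* For the upper bound, apply Theorem 3 with $p=(\beta+\beta')/2$ and $\varepsilon=(\beta'-\beta)/2$. For the lower bound, apply Theorem 2 with $\eta=\min\{\beta/2,1-\beta'\}$ and $G=\lfloor\delta\log n/(2\log C)\rfloor$. The inflation is at least $\beta n^{1-\delta/2}/2$, which exceeds $R$ for large $n$. □

The same proof applies to any larger polynomial bound on $B$. Alignment cannot be dropped: by the last part of Theorem 2, general teachers can require $\Omega(n)$ softmaxes for constant inflation.

## 5 AVERAGE-CASE CALIBRATION

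Training controls an average over contexts, so we also ask how often an indexer must fail. Say that it **errs** on $x$ if $K(x)$ lies outside $[N_{p-\varepsilon}(a(x)),\,N_{p+\varepsilon}(a(x))]$.

**Theorem 4 (Error probability).** *For every $p\in(0,1)$ there are $\varepsilon_0,C>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$ and $G\ge1$.*

*(i) For every aligned teacher and every distribution on $X^n$, some average of $G$ teacher heads, with threshold $p$, errs with probability at most $2\exp(-2\varepsilon^2G)$.*

*(ii) For all $n\ge n_0(p,\varepsilon,G)$, there are an aligned teacher and a distribution on $X^n$ on which every $G$-softmax indexer errs with probability at least $\frac18\exp\big(-C\varepsilon^2G\log(1/\varepsilon)\big)$.*

The indexer in (ii) may be chosen with full knowledge of the distribution.

## 6 CONCLUSION

A correct ranking and a better loss do not guarantee a calibrated top-p budget. For aligned teachers with polynomial logit range, worst-case calibration at a fixed tolerance takes $\Theta(\log n)$ softmaxes.

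These results concern one layer with arbitrary inputs, and they do not contradict CaliTopP's empirical gains. In a trained network, earlier layers may place context statistics in the query state. Selection rules outside Eq. 2 are also not covered. Theorem 1 applies at practical lengths, whereas the lower bounds of Theorems 2 and 4 need very long contexts. We have not determined the optimal joint dependence on $\varepsilon$ and $n$ in Theorem 3, or whether its $\log(B+2)$ term is needed.

## A PROOFS

We write $\operatorname{Ent}$ for Shannon entropy and $I$ for mutual information. We use Hoeffding's inequality in the following form: an average of $m$ independent $[0,1]$-valued variables deviates from its mean by at least $t$ in a given direction with probability at most $e^{-2t^2m}$.

### A.1 Close Normalizers Give Close Budgets

**Lemma 1 (Budget transfer).** *Suppose $x$ and $y$ differ in at most $L$ positions and $Y_g(y)\le(1+\xi)Y_g(x)$ for all $g$, where $\xi>0$. Then*

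$$K(x)\le K(y)+L+\lceil\xi n\rceil.$$

*Proof.* Let $D$ consist of the positions that the indexer drops in $y$ and at which $x$ and $y$ agree. For $i\in D$, Eq. 2 gives $q_i(x)\le(1+\xi)q_i(y)$. Hence $D$ has $q(x)$-mass at most $(1+\xi)(1-\theta)$.

Remove from $D$ its $\lceil\xi n\rceil$ heaviest positions under $q(x)$, or all of them if there are fewer. Since $|D|\le n$, what remains has mass at most

$$\max\{1-\xi,0\}(1+\xi)(1-\theta)\le1-\theta.$$

Its complement has mass at least $\theta$ and size at most $K(y)+L+\lceil\xi n\rceil$. □

### A.2 A Two-Head Construction

*Proof of Theorem 1.* On $X=\{0,1,2\}$ take $w_1=(1,n^2,n^2)$ and $w_2=(1,1,n^2)$. Write $f=f_1$ and $\omega=\theta/(1-\theta)$, and let $F_c(J)=\sum_{i\in J}f(c,i)$ and $F_c=F_c([n])$.

Fix $c\in\{0,1\}$ and a set $J$ of $n/2$ positions. Place $c+1$ on $J$ and $c$ elsewhere. One head is uniform, so any $n/2$ tokens have teacher mass at most $3/4<\beta$. Safety forces $K>n/2$, so $J$ has proxy mass less than $\theta$. Equivalently,

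$$F_{c+1}(J)<\omega F_c(J^c).$$

Adding the same inequality with $J$ and $J^c$ exchanged gives $F_{c+1}<\omega F_c$. Thus $F_2<\omega^2F_0$, and some position $i$ has $f(2,i)<\omega^2F_0/n$.

Let $x$ be the all-zero context, and obtain $y$ by placing a $2$ at position $i$. That token has teacher mass $n^2/(n^2+n-1)\ge1-1/n$. The teacher is uniform on $x$, so $K(x)\ge\lceil\beta n\rceil$. Finally, $Y_1(y)\le(1+\omega^2/n)Y_1(x)$, and Lemma 1 with $L=1$ completes the proof. □

### A.3 A Normalizer Carries Few Bits

**Lemma 2 (Entropy of a positive sum).** *Let $A=\sum_jc_jU_j$, where $c_j\ge0$ and the $U_j$ are finitely many independent bits with $\Pr[U_j=1]\ge\lambda>0$. For $\xi\in(0,1]$ there is a function $M$ of the bits with*

$$\operatorname{Ent}(M)\le\log\frac{20}{\lambda^2\xi}$$

*such that any two outcomes with the same $M$ have sums satisfying $A'\le(1+\xi)A$.*

*Proof.* Discard zero coefficients and sort the rest as $c_1\ge\dots\ge c_m$. Let $J$ be the first index with $U_J=1$, and put $W_j=\sum_{i\ge j}c_i$. Define

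$$M=(J,D),\qquad D=\left\lfloor\frac{\log(W_J/A)}{\log(1+\xi)}\right\rfloor\ge0.$$

If all bits vanish, set $M=(m+1,0)$. Then $M$ determines $A$ up to a factor $1+\xi$.

Condition on $J=j\le m$. For $i>j$, the variable $A_i=A-c_iU_i$ is independent of $U_i$, and $A_i\ge c_j\ge c_i$. Therefore

$$\mathbb E\frac{c_i}{A}\le\mathbb E\frac{c_i}{A_i}\le2\,\mathbb E\frac{c_i}{A_i+c_i}\le\frac2\lambda\,\mathbb E\frac{c_iU_i}{A}.$$

The inequality between the outer terms also holds for $i=j$. Summing over $i\ge j$ gives $\mathbb E[W_j/A\mid J=j]\le2/\lambda$.

Now remove the conditioning. Jensen's inequality and $\log(1+\xi)\ge\xi/2$ give

$$1+\mathbb ED\le\frac{1+2\log(2/\lambda)}{\xi}\le\frac{2.5}{\lambda\xi}.$$

Also $\mathbb EJ\le1/\lambda$. A nonnegative integer variable of mean $\mu$ has entropy at most $\log(e(1+\mu))$, since the geometric law maximizes entropy. Applying this to $J-1$ and $D$, and using $2.5e^2<20$, proves the lemma. □

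### A.4 A Multiscale Construction

Fix integers $m,r\ge1$ and $T\ge2$. Put

$$b_j=T^{2(m-j)},\qquad L=r\sum_{j=1}^mb_j\le rT^{2m},$$

and assume $n\ge L$. On $X=\{0,\dots,m\}$, define $m$ heads by

$$w_h(c)=\begin{cases}nT/b_h,&c\ge h,\\ 1,&c<h.\end{cases}\tag{4}$$

This teacher is aligned, with $B=\log(nT)$.

Reserve disjoint blocks $P_{\ell,j}$ of $b_j$ positions, for $\ell\in[r]$ and $j\in[m]$. Their union $P$ has size $L$. Given $S_1,\dots,S_r\subseteq[m]$, the context $x(S_1,\dots,S_r)$ has symbol $j$ throughout $P_{\ell,j}$ when $j\in S_\ell$, and symbol $0$ everywhere else.

**Lemma 3 (The teacher measures a union).** *Let $\phi=|S_1\cup\dots\cup S_r|/m$. In $x(S_1,\dots,S_r)$:*

*(i) the set $P$ has teacher mass at least $\phi-1/T$;*

*(ii) any $k$ tokens have teacher mass at most $\phi+k/n+2r/T$.*

*Proof.* If $h$ is in the union, head $h$ puts weight at least $nT$ on $P$ and at most $n$ elsewhere. It gives $P$ mass at least $1-1/T$, which proves (i).

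If $h$ is not in the union, only symbols above $h$ receive the large weight. They occupy at most $r\sum_{j>h}b_j\le rb_h/(T^2-1)$ positions, so their total weight is at most $2rn/T$. Since $Z_h\ge n$, head $h$ gives any $k$ tokens mass at most $k/n+2r/T$. The heads in the union contribute at most $\phi$ to the average, which proves (ii). □

**Summaries.** Fix an indexer and $\xi\in(0,1]$. Let $S$ contain each element of $[m]$ independently with probability $\lambda$, and put $\lambda_*=\min\{\lambda,1-\lambda\}$.

Take $S_\ell=S$. The block $P_{\ell,j}$ contributes one of two positive values to $Y_g$, according to whether $j\in S$. The total contribution of $\bigcup_jP_{\ell,j}$ is therefore a positive constant plus $\sum_jc_jU_j$. Here $c_j$ is the absolute difference of the two values, and $U_j$ indicates the case giving the larger one, with either choice in a tie. These bits are independent, and $\Pr[U_j=1]\ge\lambda_*$.

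Apply Lemma 2 for each $g$ and collect the results into a summary $M_\ell(S)$. By subadditivity,

$$\operatorname{Ent}(M_\ell(S))\le G\log\frac{20}{\lambda_*^2\xi}.\tag{5}$$

If $M_\ell(S_\ell)=M_\ell(S'_\ell)$ for all $\ell$, then all normalizers of the two resulting contexts agree up to a factor $1+\xi$. The contexts agree outside $P$, so Lemma 1 gives

$$K(x(S_1,\dots,S_r))\le K(x(S'_1,\dots,S'_r))+L+1+\xi n.\tag{6}$$

*Proof of Theorem 2.* Set

$$\lambda=\xi=\frac\eta5,\quad r=\left\lceil\frac{\log(1/\lambda)}{\lambda}\right\rceil,\quad T=\left\lceil\frac{2r}\lambda\right\rceil,\quad\kappa=\log\frac{20}{\lambda^3},\quad m=\left\lceil\frac{rG\kappa+\log4}{2\lambda^2}\right\rceil.$$

For a large enough $C=C(\eta)$, we have $m\le CG$, $T\le C$ and $L+1\le\lambda C^G\le\lambda n$.

Draw $S,S_1,\dots,S_r$ independently as above. Let $\nu_\ell$ be the law of $M_\ell(S)$. By Jensen's inequality and Eq. 5,

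$$\Pr[M_\ell(S_\ell)=M_\ell(S)\text{ for all }\ell]=\mathbb E\prod_\ell\nu_\ell(M_\ell(S))\ge\exp\Big(-\sum_\ell\operatorname{Ent}(M_\ell(S))\Big)\ge e^{-rG\kappa}.$$

An element avoids $\bigcup_\ell S_\ell$ with probability $(1-\lambda)^r\le\lambda$. By Hoeffding's inequality, the conditions

$$|S|\le2\lambda m,\qquad\Big|\bigcup_\ell S_\ell\Big|\ge(1-2\lambda)m$$

both hold except with probability $2e^{-2\lambda^2m}\le\frac12e^{-rG\kappa}$. Hence some outcome satisfies both conditions and has matching summaries.

For that outcome, let $x=x(S,\dots,S)$ and $y=x(S_1,\dots,S_r)$. By Lemma 3(i), $P$ has mass at least $1-3\lambda$ in $y$, so $N_{1-\eta}(a(y))\le L\le C^G$. By Lemma 3(ii) and safety, $K(x)\ge(\beta-3\lambda)n$. Eq. 6 now yields $K(y)\ge(\beta-5\lambda)n=(\beta-\eta)n$.

For the unaligned statement, take every $b_j=1$, and let $w_h(c)=nT$ if $c=h$ and $w_h(c)=1$ otherwise. Lemma 3 still holds, because a head outside the union is exactly uniform. Now $L=rm$, so $L+1\le\lambda CG$ for large enough $C(\eta)$. The rest of the proof is unchanged. □

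### A.5 Covering All Normalizers at Once

Fix nondecreasing functions $w_1,\dots,w_G:X\to[1,e^B]$. Write $w(c)$ and $Z(x)$ for the corresponding vectors in $\mathbb R^G$. Operations and inequalities on vectors are coordinatewise. Let $\langle v\rangle$ be the average of the coordinates, and let $\|v\|=\langle v^2\rangle^{1/2}$. Contexts here have any length from $1$ to $n$, and $\Lambda=\log(n(B+2))$. All implied constants are absolute.

The next lemma combines the geometric partition of Birgé (1987) with the diminishing-returns argument of Nemhauser et al. (1978).

**Lemma 4 (One refinement).** *Fix a positive vector $v$ and numbers $t,\gamma,R>0$, and let $d=1+\lfloor(\log n)/t\rfloor$. There is a set $\mathcal U$ of at most $(e(1+R/\gamma))^d$ nonnegative vectors with the following property. Whenever $\langle\log(1+Z(x)/v)\rangle\le R$, there are $u\in\mathcal U$ and a vector $z$ with*

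$$u\le z\le Z(x)\le e^tz,\qquad\Big\langle\log\frac{v+z}{v+u}\Big\rangle\le\gamma.$$

*Proof.* **Coarsening.** Adjoin a least symbol $\bot$ with $w(\bot)=0$. Sort $x$ decreasingly and extend it indefinitely by $\bot$, so that $Z(x)=\int_0^\infty w(x_{\lceil s\rceil})\,ds$. Put $s_0=0$ and $s_j=e^{(j-1)t}$ for $j\ge1$. Define

$$\alpha_j=s_j-s_{j-1},\qquad c_j=x_{\lceil s_j\rceil},\qquad z=\sum_{j=1}^d\alpha_jw(c_j).$$

The integrand is nonincreasing, is constant on $(0,1]$, and vanishes beyond $n<s_{d+1}$. Thus

$$z\le Z(x)\le w(c_1)+\sum_{j=1}^d(s_{j+1}-s_j)w(c_j)=e^tz.$$

**Greedy rounding.** Let $\Psi(u)=\langle\log(1+u/v)\rangle$. Maintain symbols $y_1,\dots,y_d$, initially $\bot$, and the vector $u=\sum_j\alpha_jw(y_j)$. For $j=1,\dots,d$ in order, repeat the following step for as long as it applies:

> If raising $y_j$ to $c_j$ would increase $\Psi(u)$ by at least $\gamma/d$, raise $y_j$ to the *least* symbol that increases $\Psi(u)$ by at least $\gamma/d$.

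We always have $y_j\le c_j$, so the process ends with $u\le z$. When index $j$ is finished, adding $\Delta_j=\alpha_j(w(c_j)-w(y_j))\ge0$ to the current vector would gain less than $\gamma/d$. By concavity of the logarithm, the same holds at every larger vector. Adding $\Delta_1,\dots,\Delta_d$ in turn to the final $u$ shows that $\Psi(z)-\Psi(u)\le\gamma$, as required.

**Counting.** The symbol chosen in a step depends only on $j$ and the current $y_1,\dots,y_d$. The context determines only how many steps are taken at each index. Since $0\le\Psi(u)\le\Psi(Z(x))\le R$, there are at most $dR/\gamma$ steps in total. The number of possible outputs is therefore at most

$$\binom{\lfloor dR/\gamma\rfloor+d}{d}\le(e(1+R/\gamma))^d.\qquad\square$$

**Lemma 5 (Entropy of the normalizers).** *For $\tau\in(0,1]$ there is a set $\mathcal V_\tau$ of positive vectors with $\log|\mathcal V_\tau|=O(\Lambda\tau^{-1}\log(2/\tau))$ such that every context $x$ has some $v\in\mathcal V_\tau$ with*

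$$\big\|\min\{1,|\log(Z(x)/v)|\}\big\|\le2\tau.$$

*Proof.* Call $v$ a *$D$-estimate* of $x$ if $0<v\le Z(x)$ and $\langle\log(Z(x)/v)\rangle\le D$.

**(i) Initial estimate.** Let $x_1$ be the largest symbol in $x$, so that $w(x_1)\le Z(x)\le nw(x_1)$. Let $c$ be the least symbol with $\lfloor\langle\log w(c)\rangle\rfloor=\lfloor\langle\log w(x_1)\rangle\rfloor$. Then $w(c)$ is a $(1+\log n)$-estimate, and it takes at most $B+1$ values as $x$ varies.

**(ii) Halving the error.** Suppose $v$ is a $D$-estimate with $D\ge4$. Then $\langle\log(1+Z(x)/v)\rangle\le D+\log2\le2D$. Apply Lemma 4 with $t=\gamma=D/8$ and $R=2D$, and put $v'=(v+u)/2$. We have $v'\le Z(x)\le e^t(v+z)$, so

$$\Big\langle\log\frac{Z(x)}{v'}\Big\rangle\le t+\gamma+\log2\le\frac D2.$$

Thus $v'$ is a $D/2$-estimate. Given $v$, it takes at most $(17e)^{1+8(\log n)/D}$ values.

Start from the least power of two $D\ge1+\log n$ and halve until a 2-estimate is reached. The logarithm of the number of possible results is at most

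$$\log(B+1)+\log(17e)\sum_D\Big(1+\frac{8\log n}{D}\Big)=O(\Lambda),$$

where the sum is over the powers of two with $4\le D<2(1+\log n)$.

**(iii) Final refinement.** Given a 2-estimate $v$, apply Lemma 4 to the vector $\tau v$, with $t=\tau$, $\gamma=\tau^2$ and $R=2+\log(2/\tau)$. Its hypothesis holds because $1+Z(x)/(\tau v)\le2Z(x)/(\tau v)$. Put $v'=\tau v+u$, and write

$$\log\frac{Z(x)}{v'}=\log\frac{Z(x)}{\tau v+z}+\log\frac{\tau v+z}{\tau v+u}.$$

Every coordinate of the first term lies in $[-\tau,\tau]$, since $e^{-\tau}Z(x)\le\tau v+z\le(1+\tau)Z(x)$. The second term is nonnegative with average at most $\tau^2$. As $\min\{1,s\}^2\le s$ for $s\ge0$, its truncation at $1$ has norm at most $\tau$. This gives the stated error.

This step adds $(1+(\log n)/\tau)\log(e(1+R/\tau^2))=O(\Lambda\tau^{-1}\log(2/\tau))$ at most to the logarithm of the count. □

*Proof of Theorem 3.* We use symmetrization and Dudley's entropy bound in the following form (van der Vaart & Wellner, 1996, Lemma 2.3.1 and Corollary 2.2.8). Let $\mathcal F$ be a finite class of $[0,1]$-valued functions, and let $h_1,\dots,h_G$ be i.i.d. Suppose that, for every sample, the vectors $(F(h_g))_{g\le G}$ with $F\in\mathcal F$ can be covered by $\mathcal N(s)$ balls of radius $s$ in $\|\cdot\|$. Then, for an absolute constant $C_0$,

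$$\mathbb E\max_{F\in\mathcal F}\Big|\frac1G\sum_gF(h_g)-\mathbb EF(h_1)\Big|\le\frac{C_0}{\sqrt G}\int_0^1\sqrt{\log(2\mathcal N(s))}\,ds.\tag{7}$$

Sample heads uniformly with replacement. For each sorted context $x$ and each nonempty prefix $x'$ of it, let $F(h)=Z_h(x')/Z_h(x)$. The maximum in Eq. 7 is then exactly the largest error in Eq. 3.

Fix a sample and apply Lemma 5 to its heads. Let $v',v\in\mathcal V_\tau$ approximate $Z(x')$ and $Z(x)$. The map $s\mapsto\min\{1,e^s\}$ is 1-Lipschitz with values in $[0,1]$. Hence, coordinatewise,

$$\Big|\frac{Z(x')}{Z(x)}-\min\Big\{1,\frac{v'}v\Big\}\Big|\le\min\Big\{1,\Big|\log\frac{Z(x')}{v'}\Big|\Big\}+\min\Big\{1,\Big|\log\frac{Z(x)}{v}\Big|\Big\}.$$

The right side has norm at most $4\tau$. We may therefore take $\log\mathcal N(s)=O(\Lambda s^{-1}\log(2/s))$.

The integral $\int_0^1\sqrt{s^{-1}\log(2/s)}\,ds$ is finite, so Eq. 7 is $O(\sqrt{\Lambda/G})$. For a suitable $G=O(\Lambda/\varepsilon^2)$, some sample satisfies Eq. 3. By alignment, both $a(x)$ and $q(x)$ are nonincreasing along a sorted context. Their top-p budgets are thus determined by the prefix sums in Eq. 3, and the remaining claims follow. □

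### A.6 Error Probability

*Proof of Theorem 4.* **(i) Sampling heads.** Fix a context and sample $G$ heads uniformly with replacement. By alignment, an error requires one of two events. Either the sample gives mass at least $p$ to the top $N_{p-\varepsilon}(a)-1$ tokens, or it gives mass less than $p$ to the top $N_{p+\varepsilon}(a)$ tokens. Each has probability at most $e^{-2\varepsilon^2G}$. Averaging over contexts shows that some fixed sample achieves the bound.

**(ii) Two distributions.** We follow the information-contraction approach to correlation testing (Ahlswede & Gács, 1976; Hadar et al., 2019). Use the construction of §A.4 with $r=2$, $T=\lceil4/\varepsilon\rceil$ and $\xi=\varepsilon/2$. We choose $m$ below. Define $\lambda$ and $\rho$ by

$$(1-\lambda)^2=1-p-3\varepsilon,\qquad\rho=\frac{7\varepsilon}{\lambda(1-\lambda)}.$$

For small enough $\varepsilon_0(p)$, the number $\lambda$ is bounded away from $0$ and $1$, and $\rho\le1$.

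Let the membership bits $U_j$ of $S_1$ be i.i.d. Bernoulli($\lambda$). Under $\mathcal D_0$, the bits $V_j$ of $S_2$ form an independent copy. Under $\mathcal D_1$, each $V_j$ independently copies $U_j$ with probability $\rho$ and is otherwise a fresh Bernoulli($\lambda$) bit. The hard distribution is the equal mixture of the two resulting laws of $x(S_1,S_2)$.

The mean of $\phi$ is $p+3\varepsilon$ under $\mathcal D_0$ and $p-4\varepsilon$ under $\mathcal D_1$. By Hoeffding's inequality and Lemma 3, contexts $y\sim\mathcal D_0$ and $x\sim\mathcal D_1$ satisfy

$$N_{p+\varepsilon}(a(y))\le L,\qquad N_{p-\varepsilon}(a(x))\ge\varepsilon n,\tag{8}$$

each except with probability $e^{-2\varepsilon^2m}$.

**The summary reveals little correlation.** Fix any indexer, let $M=M_1(S_1)$, and work under $\mathcal D_1$. Put $\mu_j=\Pr[U_j=1\mid M,U_{<j}]$. Then $\Pr[V_j=1\mid M,U_{<j}]=\lambda+\rho(\mu_j-\lambda)$, and

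$$\begin{aligned}
I(M;V)&\le\sum_jI(V_j;M,U_{<j})\le\frac{\rho^2}{\lambda(1-\lambda)}\sum_j\mathbb E(\mu_j-\lambda)^2\\
&\le\frac{\rho^2}{2\lambda(1-\lambda)}\sum_jI(U_j;M,U_{<j})\le\frac{\rho^2\operatorname{Ent}(M)}{2\lambda(1-\lambda)}.
\end{aligned}$$

The first step uses the chain rule and the fact that $V_{<j}$ is obtained from $U_{<j}$ by independent noise. The second bounds KL by the chi-square divergence. The third is Pinsker's inequality, and the last is the chain rule for the independent bits $U_j$.

By Eq. 5, $I(M;V)\le I_0:=C\varepsilon^2G\log(1/\varepsilon)$, where $C$ depends only on $p$. In particular, $I_0$ depends on neither the indexer nor $m$. Choose $m=\lceil(I_0+\log8)/(2\varepsilon^2)\rceil$ and take any $n>(4L+2)/\varepsilon$.

**Coupling.** The KL divergence from the law of $(M,V)$ under $\mathcal D_1$ to its law under $\mathcal D_0$ is $I(M;V)$. The Bretagnolle–Huber inequality states that $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). We can therefore couple $x$ and $y$ so that their pairs $(M,V)$ agree with probability at least $\frac12e^{-I_0}$.

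With probability at least $\frac12e^{-I_0}-2e^{-2\varepsilon^2m}\ge\frac14e^{-I_0}$, the pairs agree and Eq. 8 holds. On this event the indexer errs on $x$ or on $y$, since otherwise Eq. 6 would give

$$\varepsilon n\le K(x)\le K(y)+L+1+\frac{\varepsilon n}2\le2L+1+\frac{\varepsilon n}2<\varepsilon n.$$

The error probabilities under $\mathcal D_0$ and $\mathcal D_1$ thus sum to at least $\frac14e^{-I_0}$, and their average is at least $\frac18e^{-I_0}$. □
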